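# Stability of Pruned Graph Scattering Transforms via Dilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pruned graph scattering transform (pGST) of Ioannidis, Chen and Giannakis keeps only those branches of a scattering tree that carry enough energy. Its main guarantee is stability under perturbations of the signal and of the graph. For the graph, the existing proof imports a filter estimate obtained by expanding a matrix power series. This note gives a short, self-contained proof with no such expansion. Under the standing hypotheses, the perturbed shift matrix is a scalar multiple of the original up to a second-order error, so the leading term is a one-variable estimate. The signal bound is recovered as stated, for a common pruned tree. The structural bound is obtained for perturbations of every size with an explicit remainder, and exactly as stated in an explicit range. Two-node examples show that the unrestricted structural bound, and the original conditions for an unchanged tree, are false.

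## 1 Introduction

Graph scattering transforms (GSTs) alternate fixed graph filters with a pointwise nonlinearity. Since nothing is trained, they are a convenient model for studying the robustness of graph convolutional networks. Their size grows exponentially with depth, which led Ioannidis, Chen and Giannakis to prune branches of low energy [1], [2].

The main result of [1] is that the pruned transform is stable. It has a signal part [1, Thm. 2] and a structural part [1, Thm. 3]. The signal part is elementary. The difficulty of the structural part is to compare $h(S)$ with $h(\tilde S)$ when the shift matrices $S$ and $\tilde S$ do not commute. In [1], that step is quoted from [3].

### 1.1 Contributions

We prove both parts from first principles, including the quoted step. The whole argument is in Sections 8.2–8.4. It inserts a dilation $tS$ between $S$ and $\tilde S$ *before* the filter is applied. The matrices $S$ and $tS$ commute, while $tS$ and $\tilde S$ are so close that a crude bound suffices. Power series, first-order matrix expansions and eigenvector misalignment estimates are not needed.

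The statements in [1] need two corrections, and Section 6 shows that neither can be avoided.

1. Feature vectors must be compared on a common tree. The conditions in [1, Lemmas 2 and 3] do not ensure that pruning returns the same tree twice. Our bounds hold on every common tree, and Lemma 3 gives a valid condition for agreement.
2. The structural inequality is false without a restriction or a remainder. We prove a corrected inequality for all perturbation sizes. It implies the printed one for small perturbations whenever the frame bound exceeds the norm of the pooling operator. Otherwise the printed one can fail for arbitrarily small perturbations.

## 2 Related work

### 2.1 Graph scattering transforms

Propagating an error through nonexpansive layers goes back to Mallat [6]. Graph versions appear in [3], [7], [8], [9] and in [1]. Lemma 1 is this standard induction, written once for both kinds of perturbation, and we claim no novelty for it.

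### 2.2 Stability of graph filters

The closest work is that of Gama, Bruna and Ribeiro [3, Prop. 2], [4, Thms. 2 and 3]. The relative perturbation model, the integral Lipschitz condition and the requirement that the error matrix be near a multiple of the identity are theirs. They expand the filter in powers of the perturbed shift, collect the terms linear in the error, and estimate these in the eigenbasis of $S$. An unspecified second-order remainder is left over. Exact dilations appear as a motivating special case in [5] and [12]. The observation used here is that this special case already yields the constrained general case.

### 2.3 Lipschitz functions of matrices

Our remainder estimate is the classical Frobenius-norm inequality for Lipschitz functions; see Kittaneh [10]. We include its usual entrywise proof, which also appears in [11, Lemma 1]. Koke and Kutyniok [9] prove Frobenius-norm stability bounds for scattering. Applied directly to $S$ and $\tilde S$, that inequality gives a leading constant involving $\|S\|_F$ and the ordinary Lipschitz constant. It therefore does not give the constant in [1].

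## 3 Background

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

### 3.1 Graph filters

A graph on $N$ nodes has a real symmetric shift matrix $S=V\operatorname{diag}(\lambda_n)V^\top$, with $V$ orthogonal. A real function $h$ defines the filter $h(S)=V\operatorname{diag}(h(\lambda_n))V^\top$. A bank $h_1,\dots,h_J$ has upper frame bound $B>0$ if
$$\sum_j\|h_j(S)x\|^2\le B^2\|x\|^2\quad\text{for all }x.$$
We use only the consequence $\|h_j(S)\|\le B$.

### 3.2 Graph scattering transforms

The nonlinearity $\sigma$ acts entrywise, with $|\sigma(a)-\sigma(b)|\le|a-b|$ and $\sigma(0)=0$. A node at layer $\ell\le L$ is a path $p\in\{1,\dots,J\}^\ell$. The features of $x\in\mathbb R^N$ are
$$z_{\emptyset}=x,\qquad z_{(p,j)}=\sigma\big(h_j(S)z_p\big).$$
Each feature is pooled by a linear functional $U$ with $\|U\|\le1$. The usual choice is the mean, $U=N^{-1}\mathbf 1^\top$, which has norm $N^{-1/2}$. The proofs in [1] use the value $\|U\|=1$.

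## 4 Pruned graph scattering transforms

Fix a threshold $\tau\ge0$. At a retained node $p$, the criterion of [1] selects children by maximizing
$$\sum_{j=1}^J f_j\sum_{n=1}^N\big(h_j(\lambda_n)^2-\tau\big)[V^\top z_p]_n^2,\qquad f\in\{0,1\}^J. \tag{1}$$
We recall the solution for completeness. Our three theorems are numbered like their counterparts in [1].

**Theorem 1.** *If $|\sigma(a)|=|a|$ for all $a$, then (1) is maximized by taking $f_j=1$ exactly when*
$$m_{(p,j)}:=\|z_{(p,j)}\|-\sqrt\tau\,\|z_p\|>0 .$$

Applying this rule from the root produces a tree $\mathcal T$, with $F_\ell$ nodes at layer $\ell$. The pGST is $\Psi(x)=(Uz_p)_{p\in\mathcal T}$.

## 5 Stability and sensitivity of pGST

Let $\tilde z_p$ be the features computed from a signal $\tilde x=x+\delta$ and a symmetric shift $\tilde S$. As in the proofs of [1], the bound $B$ applies on both graphs.

Sections 5.1 and 5.2 compare the two transforms on one tree $\mathcal T$, which may be arbitrary. A common tree is needed for their difference to be defined. It is also the practice in [1], where the tree is frozen after training. Section 5.3 treats the case in which pruning is run again.

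### 5.1 Stability to graph data perturbations

One estimate covers perturbations of the signal and of the filters.

**Lemma 1.** *Suppose $\|h_j(\tilde S)-h_j(S)\|\le\eta$ for all $j$. Then every path $p$ of length $\ell$ satisfies*
$$\|\tilde z_p-z_p\|\le r_\ell:=B^\ell\|\delta\|+\ell\eta B^{\ell-1}\|x\|. \tag{2}$$

Taking $\eta=0$ gives the signal part of the main result.

**Theorem 2.** *If $\tilde S=S$, then*
$$\frac{\|\Psi(x)-\Psi(\tilde x)\|}{\sqrt{|\mathcal T|}}\le\sqrt{\frac{\sum_{\ell=0}^L F_\ell B^{2\ell}}{\sum_{\ell=0}^L F_\ell}}\;\|\delta\|. \tag{3}$$

### 5.2 Stability to structural perturbations

After relabeling the nodes, the perturbation model of [1], [3] is
$$\tilde S=S+\Delta S+S\Delta,\qquad \|\Delta\|\le\varepsilon/2,\qquad \|\Delta-dI\|\le\varepsilon|d|. \tag{4}$$
Here $\Delta$ is symmetric, and $d$ is an eigenvalue of $\Delta$ of largest modulus.

Let $\mathcal I$ be a compact interval containing the spectra of $S$ and $\tilde S$. We assume that the filters are continuously differentiable on $\mathcal I$ and satisfy the integral Lipschitz condition
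$$|\lambda h_j'(\lambda)|\le C_0\qquad(\lambda\in\mathcal I),$$
with $C_0>0$. Put $C_1=\max_j\max_{\mathcal I}|h_j'|$. This adds no hypothesis, since the filters in [1] are polynomial or analytic.

The following lemma replaces the estimate imported from [3].

**Lemma 2.** *For every $\varepsilon\ge0$, condition (4) implies*
$$\|h_j(\tilde S)-h_j(S)\|\le\eta:=\varepsilon C_0+\tfrac32\,\varepsilon^2C_1\|S\|_F. \tag{5}$$

Write $\tilde\Psi$ for the transform built on $\tilde S$.

**Theorem 3.** *Under (4), with $\eta$ as in (5),*
$$\frac{\|\Psi(x)-\tilde\Psi(x)\|}{\sqrt{|\mathcal T|}}\le\frac{\|U\|\,\eta}{B}\sqrt{\frac{\sum_{\ell=0}^L F_\ell\,\ell^2B^{2\ell}}{\sum_{\ell=0}^L F_\ell}}\;\|x\|. \tag{6}$$
*In particular, the inequality printed in [1, Thm. 3],*
$$\frac{\|\Psi(x)-\tilde\Psi(x)\|}{\sqrt{|\mathcal T|}}\le\varepsilon C_0\sqrt{\frac{\sum_{\ell=0}^L F_\ell\,\ell^2B^{2\ell}}{\sum_{\ell=0}^L F_\ell}}\;\|x\|, \tag{7}$$
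*holds whenever $\|U\|\eta\le\varepsilon C_0B$. For mean pooling it suffices that*
$$\tfrac32\,\varepsilon\,C_1\|S\|\le\big(B-N^{-1/2}\big)C_0. \tag{8}$$

For $B\ge1$ and any admissible $U$, (6) gives (7) up to an explicit term of order $\varepsilon^2$. For mean pooling, the range (8) does not shrink as $N$ grows with $\|S\|$ fixed.

**Remark.** Two weaker readings of the hypotheses in [1] change only second-order terms.

- If the frame bound is known only for $S$, then $\|h_j(\tilde S)\|\le B+\eta$ by Lemma 2. So (2) and (6) hold with $B+\eta$ in place of $B$.
- In (4), one matrix satisfies both inequalities, as in [4, Thm. 3]. Suppose instead that the norm bound is known only for some other error matrix, with $\varepsilon<1$ and $S\ne0$. Then $2\|\Delta\|(1-\varepsilon)\|S\|\le\|\tilde S-S\|\le\varepsilon\|S\|$. So (4) holds with $\varepsilon/(1-\varepsilon)$ in place of $\varepsilon$.

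### 5.3 Sensitivity of the pruned tree

Now let $\mathcal T$ and $\tilde{\mathcal T}$ be obtained by pruning $(S,x)$ and $(\tilde S,\tilde x)$ separately.

**Lemma 3.** *Suppose that $|m_{(p,j)}|>r_{\ell+1}+\sqrt\tau\,r_\ell$ for every $j$ and every $p\in\mathcal T$ at a layer $\ell<L$. Then $\tilde{\mathcal T}=\mathcal T$.*

**Corollary 1.** *Fix $S$, $x$, $\tau$, $L$, $\mathcal I$ and the filters. Suppose that none of the margins in Lemma 3 is zero, and that $\|U\|<B$. Then for all sufficiently small $\varepsilon$, every perturbation (4) leaves the pruned tree unchanged and satisfies (7).*

The hypothesis of [1, Thm. 3], displayed as (9) below, already forces the margins to be nonzero. The condition $\|U\|<B$ holds, for instance, for mean pooling with $B\ge1$ and $N\ge2$.

## 6 Examples

The examples are not used in the proofs. They answer three questions about the scope of the result.

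- **Q1.** Can the condition $\|U\|<B$ in Corollary 1 be dropped?
- **Q2.** Can (7) hold in a range of $\varepsilon$ that does not depend on the filters?
- **Q3.** Do the conditions of [1] keep the tree unchanged?

With $\delta_p=z_p-\tilde z_p$, the conditions in [1, Lemma 3] and [1, Lemma 2] are, respectively,
$$\big|\|h_j(S)z_p\|^2-\tau\|z_p\|^2\big|>(\ell\varepsilon C_0B^{\ell-1}\|x\|)^2+\tau\|\delta_p\|^2, \tag{9}$$
$$\big|\|h_j(S)z_p\|^2-\tau\|z_p\|^2\big|>\|h_j(S)\delta_p\|^2+\tau\big|\|z_p\|^2-\|\tilde z_p\|^2\big|. \tag{10}$$
We take $N=2$, $J=L=1$ and $\sigma=|\cdot|$, and check these conditions at both layers. Each $S$ below is invariant under swapping the nodes, so relabeling plays no role.

### 6.1 The frame bound

Let $U$ be a positive multiple of $\mathbf 1^\top$, let $0<\varepsilon\le1/5$, and set
$$S=\tfrac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad \Delta=-\tfrac\varepsilon2I,\qquad x=\mathbf 1,\qquad \tau=B^2/2.$$
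Take $h(\lambda)=B(1+\log\lambda)$ on $\mathcal I=[2/5,1]$. The frame bound is $B$, and $C_0=B$. For small $\varepsilon$, (9) holds and both trees keep the child.

Since $S\mathbf 1=\mathbf 1$ and $\tilde S=(1-\varepsilon)S$,
$$\|\Psi(x)-\tilde\Psi(x)\|=\|U\|\,C_0\|x\|\log\frac1{1-\varepsilon}>\|U\|\,\varepsilon C_0\|x\|.$$
Inequality (7) would bound this by $B\varepsilon C_0\|x\|$, so it fails whenever $B\le\|U\|$. The answer to Q1 is no. The example also attains (6) to first order.

### 6.2 The remainder

Fix any $\varepsilon\in(0,1]$, use mean pooling, and set
$$S=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \Delta=\tfrac\varepsilon2\operatorname{diag}(1,1-\varepsilon),\qquad x=\mathbf 1.$$
Then (4) holds, $Sx=0$, and $\det\tilde S=-\varepsilon^4/4\ne0$. For $c>0$ take the real analytic filter
$$h(\lambda)=2+\left(\frac{\lambda^2+e^{-1/c^2}}{\lambda^2+1}\right)^{c}.$$
On all of $\mathbb R$ we have $2\le h\le3$ and $|\lambda h'(\lambda)|\le2c$. So we may take $B=3$ and $C_0=2c$.

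Let $c\to0$. Then $h(0)\to2$, while $h(\lambda)\to3$ for $\lambda\ne0$. Hence $z_{(1)}\to2x$ and $\tilde z_{(1)}\to3x$. In the limit, (9) reads $|4-\tau|>0$ at the root and $|16-4\tau|>\tau$ at the child. It therefore holds for small $c$ when $\tau=1$ or $\tau=8$.

For $\tau=1$, both trees keep the child. The difference of its two coefficients tends to $1$, while the right side of (7) tends to $0$. The answer to Q2 is no.

### 6.3 The pruning conditions

Take $\tau=8$ in the last example. The energy ratios $\|z_{(1)}\|^2/\|x\|^2$ and $\|\tilde z_{(1)}\|^2/\|x\|^2$ tend to $4$ and $9$. The trees thus differ although (9) holds.

For (10), keep this $S$ and $\tau=8$, and take $\tilde S=S$ and $h(\lambda)=2+\lambda/2$. The unit signal
$$x_\theta=\tfrac{1}{\sqrt2}\big((1,1)^\top\cos\theta+(1,-1)^\top\sin\theta\big)$$
has energy ratio $4+5\sin^2\theta$, which crosses $8$ at $\theta_0=\arctan2$. So $x=x_{\theta_0-\gamma}$ and $\tilde x=x_{\theta_0+\gamma}$ have different trees for small $\gamma>0$.

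At the root, the left side of (10) is $4\gamma+O(\gamma^2)$ and the right side is at most $36\gamma^2$. The child feature tends to $(8,4)^\top/\sqrt{10}$, whose own energy ratio is $9/2\ne8$, and there the right side of (10) tends to $0$. Thus (10) holds for small $\gamma$, and the answer to Q3 is no.

Filling missing coordinates with zeros would not rescue (3). The extra coefficient tends to $6/\sqrt{10}$ while $\|\delta\|\to0$.

## 7 Conclusions

The structural perturbations allowed in [1] are dilations up to second order. Using this fact on the shift matrix itself reduces the stability theorem to a scalar derivative bound, an entrywise matrix inequality and one induction. The same argument makes the remainder explicit and gives a range in which the original inequality holds unchanged.

## 8 Proofs

### 8.1 Proof of Theorem 1

As in [1], Parseval's identity shows that the coefficient of $f_j$ in (1) is $\|z_{(p,j)}\|^2-\tau\|z_p\|^2$. This has the sign of $m_{(p,j)}$. ∎

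### 8.2 Proof of Lemma 1

The case $\ell=0$ is the definition of $\delta$. Each layer multiplies norms by at most $B$, so $\|z_p\|\le B^\ell\|x\|$. If (2) holds at $p$, then
$$\begin{aligned}\|\tilde z_{(p,j)}-z_{(p,j)}\|&\le\|h_j(\tilde S)(\tilde z_p-z_p)\|+\|(h_j(\tilde S)-h_j(S))z_p\|\\&\le Br_\ell+\eta B^\ell\|x\|=r_{\ell+1}.\qquad∎\end{aligned}$$

### 8.3 Proof of Lemma 2

Write $h=h_j$, and extend it continuously by constants outside $\mathcal I$. This preserves both derivative bounds, apart from at most two corners.

**Choice of dilation.** Put $s=2d$ and $R=\Delta-dI$. By (4),
$$\tilde S=(1+s)S+RS+SR,\qquad |s|\le\varepsilon,\qquad \|R\|\le\varepsilon^2/2.$$
Let $t=s+\sqrt{1+s^2}$, a substitute for $1+s$ that is always positive. Then $|\log t|=|\operatorname{arsinh}s|\le\varepsilon$ and $|1+s-t|\le\varepsilon^2/2$. Hence
$$\|\tilde S-tS\|_F\le\big(|1+s-t|+2\|R\|\big)\|S\|_F\le\tfrac32\varepsilon^2\|S\|_F. \tag{11}$$

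**From $S$ to $tS$.** The integral Lipschitz condition says that $u\mapsto h(e^u\lambda)$ is $C_0$-Lipschitz for every $\lambda$. Since $S$ and $tS$ share their eigenvectors,
$$\|h(tS)-h(S)\|=\max_n|h(t\lambda_n)-h(\lambda_n)|\le C_0|\log t|\le\varepsilon C_0. \tag{12}$$

**From $tS$ to $\tilde S$.** If $tSv=\lambda v$ and $\tilde Sw=\mu w$, then
$$\big|w^\top\big(h(\tilde S)-h(tS)\big)v\big|=|h(\mu)-h(\lambda)|\,|w^\top v|\le C_1|\mu-\lambda|\,|w^\top v|=C_1\big|w^\top(\tilde S-tS)v\big|.$$
Square, and sum over orthonormal eigenbases of the two matrices, to get
$$\|h(\tilde S)-h(tS)\|\le\|h(\tilde S)-h(tS)\|_F\le C_1\|\tilde S-tS\|_F. \tag{13}$$

Adding (12) and (13) and using (11) gives (5). ∎

### 8.4 Proof of Theorems 2 and 3

By Lemma 1,
$$\sum_{p\in\mathcal T}|U\tilde z_p-Uz_p|^2\le\|U\|^2\sum_{\ell=0}^LF_\ell\,r_\ell^2 .$$
Divide by $|\mathcal T|=\sum_\ell F_\ell$ and take square roots. Setting $\eta=0$ gives (3). Setting $\delta=0$, with $\eta$ from Lemma 2, gives (6).

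For mean pooling, $\|U\|\,\|S\|_F\le\|S\|$. Therefore
$$\|U\|\eta\le\varepsilon\big(C_0N^{-1/2}+\tfrac32\varepsilon C_1\|S\|\big),$$
which is at most $\varepsilon C_0B$ under (8). ∎

### 8.5 Proof of Lemma 3 and Corollary 1

By (2) and the triangle inequality, the perturbation moves $m_{(p,j)}$ by at most $r_{\ell+1}+\sqrt\tau\,r_\ell$, so its sign is unchanged. A node common to both trees thus has the same children in both. Induction from the root proves Lemma 3.

For the corollary, take $\delta=0$ and let $\varepsilon\to0$. Every $r_\ell$ tends to $0$, so Lemma 3 eventually applies. Also $\|U\|\eta/\varepsilon\to\|U\|C_0<BC_0$, so Theorem 3 eventually gives (7). ∎
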